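\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ST}{\mathbb{R}_*^{n\times p}}
\newcommand{\Op}{\mathrm{O}_p}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Ph}{P^{\mathrm h}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Spurious attractors of the geometric Newton method\\ for Oja's vector field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be symmetric positive definite with eigenvalues
$\lambda_1>\dots>\lambda_n$. The geometric Newton method of Absil,
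Ishteva, De Lathauwer and Van Huffel converges locally to the full-rank
$n\times p$ solutions of $AX-XX^TAX=0$. We construct two obstructions to
convergence from almost every initial point. If $2\le p<n$ and $A$ has
an eigenvalue in $[\frac75\lambda_n,\lambda_{n-p}-\lambda_n]$, then the
method has an attracting $(p-1)$-dimensional manifold of fixed points
that are not solutions. For independent eigenvalues uniform on $[0,1]$,
this condition has probability $1-(7/12)^{p-1}$. For every $1\le p<n$,
there is also a nonempty open set of matrices $A$ for which the method
has an attracting cycle through four subspaces, none of them invariant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix integers $1\le p<n$ and a real symmetric matrix $A$ with eigenvalues
\begin{equation} \label{eq:eig}
\lambda_1>\dots>\lambda_n>0 .
\end{equation}
The full-rank zeros of Oja's vector field~\cite{Oja82,Oja89}
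\begin{equation} \label{eq:F}
F(X)=AX-XX^TAX,\qquad X\in\rr^{n\times p},
\end{equation}
are the orthonormal bases of the $p$-dimensional invariant subspaces of
$A$. The flow of $F$ converges to such a basis from every full-rank
initial point~\cite{YHM94}.

Since $F(XQ)=F(X)Q$ for every $Q$ in the orthogonal group $\Op$, these
zeros are not isolated when $p\ge2$. Absil, Ishteva, De Lathauwer and
Van Huffel~\cite{AIDV} therefore formulated a Newton method on the
quotient $\ST/\Op$, where $\ST$ is the set of full-rank matrices, and
proved that it converges locally quadratically. They singled out one
advantage over Newton methods on the Grassmann manifold~\cite{EAS98}:
the iterates become orthonormal without being orthogonalized. Each of
their $10^4$ runs from random initial points reached an invariant
subspace. They regarded failures as rare, and associated them with
initial points very near a basin boundary.

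This suggests that the method might converge from almost every initial
point, at least as long as the iterates stay away from the
rank-deficient zeros of $F$, such as $X=0$. The case $p=1$ lends further
support to this idea. If the iterate is normalized after each step, the
method becomes the Rayleigh quotient iteration, which converges from
almost every initial vector for every symmetric
matrix~\cite{Par74,BS89}.

On the other hand, Newton's method has attracting cycles for some
polynomials~\cite{Sma85,McM87}, and some higher-order scalar iterations
have attracting fixed points that are not roots~\cite{VG88}. The closest
result that we know for eigenvalue problems is due to Batterson and
Smillie~\cite{BS90}, who showed that the Rayleigh quotient iteration can
fail on an open set when the matrix is \emph{not} symmetric. More recent
convergence theorems for Newton-type methods at nonisolated
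zeros~\cite{Zen23,RB23}, on fixed-rank quotients~\cite{AAM12}, or without
exact orthogonalization~\cite{XGA26} are local. We know of no published
analysis of the global behavior of the method of~\cite{AIDV}.

In this paper we show that the method can fail on open sets of initial
points in two ways, with iterates that remain bounded and bounded away
from rank deficiency. The first failure comes from the quotient
construction itself. A fixed point of the classical Newton method is
always a zero, but on the quotient a nonzero step can lead back to the
same equivalence class. When $p\ge2$ and $A$ has an eigenvalue in
$[\frac75\lambda_n,\lambda_{n-p}-\lambda_n]$, such spurious fixed points
form an attracting manifold of dimension $p-1$
(Theorem~\ref{th:fixed}). Near it, the column spaces converge but the
iterates never become orthonormal. The hypothesis holds, for instance,
for $A=\diag(n,\dots,2,1)$ and all $2\le p<n$. For $p=2$, the constant
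$7/5$ cannot be lowered to $4/3$ (Proposition~\ref{pr:sharp}).

In the second failure, even the column spaces do not converge. When
$\lambda_p/\lambda_{p+1}$ lies in a certain interval near $1.053$, and
either $p=1$ or $\lambda_{p-1}/\lambda_p$ is large, there is an
attracting cycle through four non-invariant subspaces
(Theorem~\ref{th:cycle}). For $n\ge p+2$ and suitable $A$, this cycle
also attracts orthonormal initial points (Proposition~\ref{pr:orth}).

\section{The Newton map on $\ST/\Op$}
\label{sec:map}

Assumption~\eqref{eq:eig} is in force throughout. We write $\col(X)$ for
the column space of $X$, $\sym$ and $\skw$ for the symmetric and
skew-symmetric parts of a square matrix, and $\pi:\ST\to\ST/\Op$ for the
quotient map. To $X\in\ST$ we associate
\[
B=X^TAX,\qquad N=(X^TX)^{-1}B,\qquad \Omega=\skw(N).
\]
The \emph{vertical} vectors at $X$, which form the kernel of $\D\pi(X)$,
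are the products of $X$ with skew-symmetric matrices. The horizontal
space chosen in~\cite{AIDV} is
\[
\calH_X=\{XS+K:\ S=S^T,\ X^TK=0\}.
\]
Let $\Ph_X$ be the projection onto $\calH_X$ along the vertical vectors,
and let $\xi(X)=\Ph_XF(X)=AX-X(B+\Omega)$. Algorithm~1 of~\cite{AIDV}
iterates the map $\Phi(X)=X+Z$, where
\begin{equation} \label{eq:newton}
\Ph_X\,\D\xi(X)[Z]=-\xi(X),\qquad Z\in\calH_X .
\end{equation}
We call $X$ \emph{regular} if the \emph{Newton operator}
$Z\mapsto\Ph_X\D\xi(X)[Z]$ is invertible on $\calH_X$. The map $\Phi$ is
smooth on the open set of regular points, and it does not change when
$A$ is multiplied by a positive number. It satisfies
$\Phi(XQ)=\Phi(X)Q$ for $Q\in\Op$, so it induces a map $\phi$ on the
quotient. The \emph{multipliers} of a cycle of $\phi$ of period $k$ are
the eigenvalues of the derivative of $\phi^k$ at a point of the cycle.

Since $X\in\calH_X$, equation~\eqref{eq:newton} says that $Y=X+Z$ is
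horizontal and that $\xi(X)+\D\xi(X)[Z]$ is vertical. Equivalently, there
is a $p\times p$ matrix $C$ such that
\begin{subequations} \label{eq:Y}
\begin{gather}
AY-Y(B+\Omega)=XC, \label{eq:Ya}\\
\sym(C)=Y^TAX+X^TAY-2B, \label{eq:Yb}\\
(X^TX)^{-1}X^TY\ \text{is symmetric}. \label{eq:Yc}
\end{gather}
\end{subequations}

Suppose that $X$ is regular and that $\col(X)$ is invariant, so that
$AX=XN$. Write $Y=XM+K$ with $M=M^T$ and $X^TK=0$. The equation for $K$
is $AK-K(B+\Omega)=0$, and it is decoupled from the equation for $M$.
Hence $K=0$ and $C=NM-M(B+\Omega)$. Substitution in~\eqref{eq:Yb} gives
\begin{equation} \label{eq:lyap}
\Phi(X)=XM,\qquad TM+MT^T+4B=0,\qquad T:=N+\Omega-3B .
\end{equation}

\begin{proposition}[fixed points] \label{pr:fixed}
Let $X$ be regular. Then $\pi(X)$ is a fixed point of $\phi$ if and only
if $\col(X)$ is invariant and
\begin{equation} \label{eq:R}
R:=TQ+QT^T+4B
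\end{equation}
vanishes for some symmetric orthogonal $Q$. In that case $\Phi(X)=XQ$
and $\Phi(XQ)=X$.
\end{proposition}

\begin{proof}
If $Y=XQ$ with $Q\in\Op$, then $Q$ is symmetric by~\eqref{eq:Yc} and
$\col(X)$ is invariant by~\eqref{eq:Ya}. The equivalence now follows
from~\eqref{eq:lyap}. Finally, $\Phi(XQ)=XQ^2=X$.
\end{proof}

The case $Q=I$ gives the zeros of $\xi$, which are the full-rank zeros of
$F$~\cite[\S4]{AIDV}. We call the fixed points with $Q\neq I$
\emph{spurious}.

Both of our constructions enlarge a small example by appending
eigenvectors. Let $\calE$ be an invariant subspace of $A$, and let
$X=[X'\ V]\in\ST$, where $\col(X')\subseteq\calE$ and the columns of $V$
belong to a fixed orthonormal eigenbasis of $\calE^\perp$. Call a vector
$v$ of this basis \emph{inner} if it is a column of $V$, and \emph{outer}
otherwise. Then $\rr^{n\times p}$ is the direct sum of
\[
\calT_\calE=\{[Z'\ 0]:\col(Z')\subseteq\calE\},\qquad
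\calT_\perp=\{[0\ Z'']:\col(Z'')\subseteq\calE^\perp\},
\]
and one space $\calT_v$ for each $v$. For outer $v$, the space $\calT_v$
consists of the matrices $[vk^T\ 0]$. For inner $v$, one allows in
addition an arbitrary vector of $\calE$ in the column occupied by $v$.

\begin{lemma}[splitting] \label{le:split}
The vertical space, the horizontal space and the Newton operator at $X$
respect this direct sum. If $X$ is regular, so does $\D\Phi(X)$, and
$\Phi(X)=[\Phi(X')\ V]$. Moreover:
\begin{enumerate}
\item On $\calT_\calE$, the Newton operator and $\D\Phi(X)$ are those of
the method for $A|_\calE$ at $X'$.
\item On $\calT_\perp$, the Newton operator is invertible, and
$\D\Phi(X)$ vanishes modulo vertical vectors.
\item Let $v$ be outer with eigenvalue $\nu$, and let $B',\Omega',C'$ be
the matrices associated with $X'$. On $\calT_v$, the Newton operator is
$k^T\mapsto k^T(\nu I-B'-\Omega')$, and $\D\Phi(X)$ is
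$k^T\mapsto k^TC'(\nu I-B'-\Omega')^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_v$ multiply a matrix on the left by $I-2vv^T$ and, if $v$ is
inner, also change the sign of the column occupied by $v$. These
commuting involutions are symmetries of~\eqref{eq:newton}, and they fix
$X$. The space $\calT_v$ is the joint eigenspace on which $\sigma_v=-1$
and all the other involutions equal $1$. The space
$\calT_\calE\oplus\calT_\perp$ is the fixed space of their product. On
the latter space, $B$ and $N$ are block diagonal, and~\eqref{eq:Y}
separates into the equations for $A|_\calE$ and for
$A|_{\calE^\perp}$. This proves the splitting and the first item.

At the zero $V$, with $\Lambda=V^TAV$, the Newton operator maps $VS+K$ to
$-V(S\Lambda+\Lambda S)+AK-K\Lambda$. It is invertible
by~\eqref{eq:eig}. The method therefore converges quadratically to
$\pi(V)$~\cite[\S4]{AIDV}, which gives the second item. For the third,
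multiply~\eqref{eq:Ya} by $v^T$ and differentiate, using $v^TX=v^TY=0$.
\end{proof}

\section{An attracting manifold of spurious fixed points}
\label{sec:fixed}

By a \emph{reflection} we mean a symmetric orthogonal matrix with exactly
one negative eigenvalue. For the reflection $Q=\diag(1,-1,1,\dots,1)$,
the entries of~\eqref{eq:R} are, for $i,j\ne2$,
\begin{equation} \label{eq:Rij}
R_{ij}=N_{ij}+N_{ji}-2B_{ij},\qquad
R_{i2}=4(B_{i2}-\Omega_{i2}),\qquad
R_{22}=10B_{22}-2N_{22}.
\end{equation}

We first linearize $\phi$ at a fixed point with this $Q$, in the
directions that preserve the column space. Replace $X$ by $X(I+\Delta)$
with $\Delta$ symmetric, and mark first-order variations by a dot. With
$Q$ held fixed in $R$, we have
\begin{equation} \label{eq:var}
\dot N=N\Delta-\Delta N,\qquad \dot B=B\Delta+\Delta B,\qquad
T\dot M+\dot MT^T=-\dot R .
\end{equation}
The next iterate is equivalent to $X(I+\Delta)MQ$, which equals
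$X(I+\Delta+\dot MQ)$ to first order. After the vertical part is
discarded, the derivative of $\phi$ reads
\begin{equation} \label{eq:dphi}
\Delta\mapsto\Delta+\sym(\dot MQ).
\end{equation}
The matrix $\sym(\dot MQ)$ belongs to the space $\calC$ of symmetric
matrices that commute with $Q$. This space has codimension $p-1$ among
the symmetric matrices. Thus the eigenvalues of~\eqref{eq:dphi} are $1$,
repeated $p-1$ times, and the eigenvalues of its restriction to $\calC$.

Now let $p=2$ and $Q=Q_0:=\diag(1,-1)$, and scale $A$ so that $B_{22}=1$.
Put $\alpha=B_{11}$ and $h=-(N_{12}+N_{21})/12$. By~\eqref{eq:Rij}, $R=0$
means that $N_{11}=\alpha$, $N_{22}=5$ and $\Omega_{12}=B_{12}$. The
symmetry of $BN=B(X^TX)^{-1}B$ is then equivalent to
$B_{12}=(\alpha-1)h$. Hence $B$, $N$ and $T$ are
\begin{equation} \label{eq:model}
\begin{gathered}
B_0=\begin{bmatrix}\alpha&(\alpha-1)h\\(\alpha-1)h&1\end{bmatrix},\qquad
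N_0=\begin{bmatrix}\alpha&(\alpha-7)h\\-(\alpha+5)h&5\end{bmatrix},\\
T_0=\begin{bmatrix}-2\alpha&-(\alpha+5)h\\-(5\alpha+1)h&2\end{bmatrix}.
\end{gathered}
\end{equation}
With $u=(\alpha+5)h^2$, we have
\begin{equation} \label{eq:trdet}
\tr N_0=\alpha+5,\qquad \det N_0=5\alpha+u(\alpha-7).
\end{equation}
For $\Delta=\diag(\delta_1,\delta_2)$, equation~\eqref{eq:var} becomes
\begin{align*}
-2\alpha\dot M_{11}-(\alpha+5)h\dot M_{12}&=2\alpha\delta_1,\\
-(5\alpha+1)h\dot M_{12}+2\dot M_{22}&=-10\delta_2,\\
(5\alpha+1)h\dot M_{11}+2(\alpha-1)\dot M_{12}+(\alpha+5)h\dot M_{22}
&=4h\big((\alpha-7)\delta_1+(\alpha+5)\delta_2\big).
\end{align*}
Assume that $\alpha>1$, and put
\[
d=(\alpha-1)\big(4\alpha+(5\alpha+1)u\big)>0,\qquad
\ell=(\alpha-3)\delta_1+(\alpha+5)\delta_2 .
\]
Elimination of $\dot M_{11}$ and $\dot M_{22}$ shows that the system is
nonsingular, with $\dot M_{12}=18\alpha h\ell/d$. The
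map~\eqref{eq:dphi} is therefore
\[
(\delta_1,\delta_2)\mapsto(\delta_1+\dot M_{11},\,\delta_2-\dot M_{22})
=\Big(-\frac{9u}{d}\,\ell,\ \
6\delta_2-\frac{9\alpha(5\alpha+1)h^2}{d}\,\ell\Big).
\]
Its eigenvalues are the roots of
\[
f(z)=dz^2-\big(6d-9u(5\alpha^2+2\alpha-3)\big)z-54u(\alpha-3),
\]
and we record that
\begin{equation} \label{eq:f}
\begin{aligned}
f(1)&=4u(5\alpha^2-4\alpha+35)-20\alpha(\alpha-1),\\
f(-1)&=28\alpha(\alpha-1)-2u(5\alpha^2+50\alpha-91).
\end{aligned}
\end{equation}
The choice $u=1$ leads to the following result.

\begin{theorem} \label{th:fixed}
Let $2\le p<n$, let $A$ satisfy~\eqref{eq:eig}, and suppose that
\begin{equation} \label{eq:hyp}
\tfrac75\lambda_n\le\lambda_j\le\lambda_{n-p}-\lambda_n
\quad\text{for some } j.
\end{equation}
Then $\phi$ has a $(p-1)$-dimensional manifold $\Sigma$ of spurious fixed
points, whose column space is the invariant subspace of the $p$ smallest
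eigenvalues, and whose multipliers transverse to $\Sigma$ have modulus
less than one. For all $X_0$ in a nonempty open subset of $\ST$, the
iterates $X_k=\Phi^k(X_0)$ are well defined and
\[
X_{2k}\to X_\infty,\qquad X_{2k+1}\to X_\infty Q_\infty ,
\]
where $\pi(X_\infty)\in\Sigma$, $Q_\infty$ is a reflection, and
$\|X_\infty^TX_\infty-I\|_2>3/4$. In particular, $F(X_\infty)\ne0$.
\end{theorem}

\begin{proof}
\emph{The fixed point.} Condition~\eqref{eq:hyp} implies $n-p<j<n$. The
ratio $(6+t)/(6-1/t)$ equals $7/5$ at $t=1$ and tends to infinity with
$t$. We can therefore scale $A$ so that $\lambda_j=6+t$ and
$\lambda_n=6-1/t$ for some $t\ge1$. In~\eqref{eq:model}, take
\[
\alpha=7+t-1/t\ge7,\qquad h=(\alpha+5)^{-1/2},\qquad\text{so that } u=1.
\]
By~\eqref{eq:trdet}, the eigenvalues of $N_0$ are $\lambda_j$ and
$\lambda_n$. The matrix $B_0$ is positive definite because
$\det B_0=(7\alpha-1)/(\alpha+5)$, and $B_0N_0$ is symmetric. Hence
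$B_0^{1/2}N_0B_0^{-1/2}=W^T\Lambda_0W$ with $W$ orthogonal and
$\Lambda_0=\diag(\lambda_j,\lambda_n)$. Let $v_i$ be a unit eigenvector
for $\lambda_i$, let $\calE$ be the span of $v_j$ and $v_n$, and set
\[
X'=[v_j\ v_n]\,\Lambda_0^{-1/2}WB_0^{1/2}.
\]
Then $AX'=X'N_0$ and $X'^TAX'=B_0$. Let $X_*=[X'\ V]$, where the columns
of $V$ are the other $p-2$ vectors $v_i$ with $i>n-p$. We have $R=0$ at
$X_*$. We now check regularity and compute the multipliers on each
summand of Lemma~\ref{le:split}; the lemma already covers
$\calT_\perp$.

\emph{The summand $\calT_\calE$.} The Newton operator was shown above to
be invertible. By~\eqref{eq:f},
\[
f(1)=4\alpha+140>0,\qquad f(0)<0,\qquad
f(-1)=18\alpha^2-128\alpha+182>0 .
\]
Both roots of $f$ therefore lie in $(-1,1)$.

\emph{Inner eigenvectors.} Let column $i\ge3$ of $X_*$ have eigenvalue
$\nu$, so that $\nu>\lambda_n\ge5$ and $T_{ii}=-2\nu$. The corresponding
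summand is described by $\Delta_{1i}$ and $\Delta_{2i}$, and its
intersection with $\calC$ by $\Delta_{1i}=\delta$, $\Delta_{2i}=0$.
Equations~\eqref{eq:Rij} and~\eqref{eq:var} give
\[
(T_0-2\nu I)\begin{bmatrix}\dot M_{1i}\\ \dot M_{2i}\end{bmatrix}
=\begin{bmatrix}2(\alpha+\nu)\\-4(\alpha-7)h\end{bmatrix}\delta .
\]
The determinant is
$d_\nu=4(\alpha+\nu)(\nu-1)-(5\alpha+1)\ge11\alpha+79$, so the Newton
operator is invertible. Solving, we find
$\delta+\dot M_{1i}=-9(\alpha-3)\delta/d_\nu$. This multiplier has
modulus less than $9/11$.

\emph{Outer eigenvectors.} Here $\nu\ge\lambda_j+\lambda_n=\alpha+5$.
With $\Omega_0=\skw(N_0)$ and $C_0=N_0Q_0-Q_0(B_0+\Omega_0)$, we have
\[
B_0+\Omega_0=\begin{bmatrix}\alpha&2(\alpha-1)h\\0&1\end{bmatrix},\qquad
C_0=\begin{bmatrix}0&-3(\alpha-3)h\\-(\alpha+5)h&-4\end{bmatrix}.
\]
The Newton operator is invertible because $\nu\notin\{1,\alpha\}$. To
return from the representative $X_*Q$ to $X_*$, we multiply on the right
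by $Q$. The multipliers are thus the eigenvalues of
$C_0(\nu I-B_0-\Omega_0)^{-1}Q_0$, that is, the roots of
\[
f_\nu(z)=(\nu-\alpha)(\nu-1)z^2-(4\nu-2\alpha-2)z+3(\alpha-3).
\]
We have $f_\nu(1)=(\nu-\lambda_j)(\nu-\lambda_n)>0$ and $f_\nu(-1)>0$,
and the product of the roots lies in $(0,1)$. Hence both roots lie in the
open unit disk.

So $X_*$ is regular, $\pi(X_*)$ is fixed, the multiplier $1$ has
multiplicity $p-1$, and all other multipliers have modulus less than one.

\emph{The manifold.} The reflections form a $(p-1)$-dimensional manifold
of symmetric matrices. Its tangent space at $Q$ is the kernel of
$\dot M\mapsto\sym(\dot MQ)$. The restriction of~\eqref{eq:dphi} to
$\calC$ does not have the eigenvalue $1$, so
$\Delta\mapsto\sym(\dot MQ)$ maps onto $\calC$. This means that the map
$\Delta\mapsto M$ defined by~\eqref{eq:lyap} at $X_*(I+\Delta)$ is
transversal to the manifold of reflections at $\Delta=0$. The preimage of
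that manifold is therefore locally a manifold of dimension $p-1$. It
defines a manifold $\Sigma$ of spurious fixed points through $\pi(X_*)$.

The second column $x$ of $X_*$ satisfies $\lambda_n\|x\|^2\le x^TAx=1$,
whence $\|X_*^TX_*-I\|_2\ge4/5$. After $\Sigma$ is shrunk, the bound
$3/4$ and the bound on the transverse multipliers hold on all of
$\Sigma$.

\emph{Convergence.} Choose coordinates $(y,z)$ centered at $\pi(X_*)$ in
which $\Sigma=\{z=0\}$. Since $\phi(y,0)=(y,0)$, the image of $(y,z)$ is
\[
y_+=y+O(\|z\|),\qquad z_+=\big(L+O(\|y\|+\|z\|)\big)z,
\]
where $L$ has spectral radius less than one. Choose a norm in which
$\|L\|<1$. If $(y_0,z_0)$ is small enough, induction shows that $\|z_k\|$
decreases geometrically and that $\sum_k\|y_{k+1}-y_k\|=O(\|z_0\|)$. The
orbit thus stays in the chart and converges to a point of $\Sigma$.
Finally, $\Phi^2$ is the identity on $\pi^{-1}(\Sigma)$ and $\Op$ is
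compact, so $\|X_{k+2}-X_k\|=O(\|z_k\|)$. Hence $X_{2k}$ converges, and
$X_{2k+1}\to\Phi(X_\infty)=X_\infty Q_\infty$.
\end{proof}

For two columns, the constant $7/5$ is within five percent of the best
possible.

\begin{proposition} \label{pr:sharp}
Let $p=2$, and let $\pi(X)$ be a spurious fixed point with $X$ regular.
If the larger eigenvalue of $A$ on $\col(X)$ is at most $4/3$ times the
smaller, then some multiplier has modulus greater than one.
\end{proposition}

\begin{proof}
If $Q=-I$, then $R=0$ reads $(X^TX)^{-1}B+B(X^TX)^{-1}=10B$. Hence
$X=V/\sqrt5$ with $V$ orthonormal. On the ray $\{rV:r>0\}$, the map
$\phi$ is $r\mapsto|2r^3/(3r^2-1)|$, whose derivative at $1/\sqrt5$ is
$6$.

Otherwise $Q$ is a reflection, and a change of representative and a
scaling of $A$ bring us to~\eqref{eq:model}. By~\eqref{eq:trdet}, the
hypothesis on the eigenvalues is equivalent to
\begin{equation} \label{eq:43}
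(3\alpha-20)(4\alpha-15)\le49u(\alpha-7).
\end{equation}
If $\alpha\le7$, this forces $15/4\le\alpha\le20/3$ and
$u\le3(4\alpha-15)/49\le3\alpha/28$. Then~\eqref{eq:f} gives
$f(1)\le\frac{\alpha}{7}(15\alpha^2-152\alpha+245)<0$, so $f$ has a root
greater than $1$. If $\alpha=7+\tau$ with $\tau>0$, then~\eqref{eq:f}
and~\eqref{eq:43} give
\[
-\tfrac{49}{2}\,\tau f(-1)\ge
60\tau^4+969\tau^3+(2355\tau^2-5580\tau+6552)>0,
\]
because the quadratic in parentheses has no real root. So $f$ has a root
less than $-1$.
\end{proof}

\section{An attracting cycle of non-invariant subspaces}
\label{sec:cycle}

By Proposition~\ref{pr:fixed}, the column space of a fixed point is
always invariant. To prevent the column spaces from converging, we look
for a longer cycle.

We begin with $p=1$ and $A=\diag(\mu_1,\mu_2)$. Then $\Omega=0$, and $B$
and $C$ are scalars, which we denote by $\beta$ and $s$. The step
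$x\mapsto x_+$ is given by
\begin{equation} \label{eq:p1}
(A-\beta I)x_+=sx,\qquad \beta=x^TAx,\qquad s=2(x^TAx_+-\beta).
\end{equation}
Suppose that $x_1x_2\ne0$, and put $w_i=\mu_ix_i^2$. The vector
$x_+=(m_1x_1,m_2x_2)$, with $m_1m_2\ne0$, solves~\eqref{eq:p1} if and
only if
\begin{equation} \label{eq:wm}
\beta=w_1+w_2,\qquad s=2\sum_iw_i(m_i-1),\qquad \mu_i=\beta+s/m_i .
\end{equation}
If~\eqref{eq:wm} holds with $s\neq0$, then $x$ is regular. Indeed, the
Newton operator is $A-\beta I-2xx^TA$, the matrix $A-\beta I$ is
invertible, and $1-2\sum_iw_i/(\mu_i-\beta)=-2\beta/s\ne0$.

The new weights $w_i^+=m_i^2w_i$ depend only on $w$. Write
$\beta_+=w_1^++w_2^+$. Differentiation of~\eqref{eq:wm} gives
\[
\frac{\mathrm{d}m_i}{m_i}=\frac{\mathrm{d}s+m_i\,\mathrm{d}\beta}{s},
\qquad
\frac{\mathrm{d}s}{s}=\sum_j\frac{1-m_j}{\beta}\,\mathrm{d}w_j
-\frac{\beta_+}{\beta s}\,\mathrm{d}\beta ,
\]
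and hence, with $\delta_{ij}$ the Kronecker symbol,
\begin{equation} \label{eq:J}
J_{ij}:=\frac{\partial\log w_i^+}{\partial\log w_j}
=\delta_{ij}+2w_j\Big(\frac{1-m_j}{\beta}
+\frac{m_i-\beta_+/\beta}{s}\Big).
\end{equation}

We prescribe the factors $m=(a,\frac53)$ for one step and
$m'=(\frac1a,-\frac35)$ for the next, so that the two steps map
$(x_1,x_2)$ to $(x_1,-x_2)$. Take $w=(1,w_2)$ and
$w'=(a^2,\frac{25}9w_2)$, and define $\beta,s$ and $\beta',s'$ by the
first two formulas in~\eqref{eq:wm}. It remains to make both steps yield
the same $\mu_1$ and $\mu_2$. Expanding, we find
\begin{align*}
(\beta+\tfrac35s)-(\beta'-\tfrac53s')
&=\tfrac1{15}(1-a)(65a-3)-\tfrac{2132}{135}\,w_2,\\
a\big((\beta+s/a)-(\beta'+as')\big)
&=(a-1)(2a^3-a^2-a+2)+\tfrac49(20a^2-4a+3)\,w_2 .
\end{align*}
Both right-hand sides vanish exactly when we choose
\begin{equation} \label{eq:a}
w_2=\frac{9(1-a)(65a-3)}{2132},\qquad 234a^3+213a^2+740a-1075=0 .
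\end{equation}
The cubic is increasing and changes sign between $0.938201$ and
$0.938202$. Its real root is $a=0.93820172\ldots$, and all our quantities
are explicit rational functions of $a$. Their rounded values are
\[
\begin{array}{lll}
w=(1,\ 0.015126),&\beta=1.015126,&s=-0.103428,\\
w'=(0.880222,\ 0.042018),&\beta'=0.922240,&s'=-0.018498,
\end{array}
\]
and $\mu_1=0.90489$, $\mu_2=0.95307$. The weights and eigenvalues are
positive and $ss'\neq0$. We have thus obtained an exact cycle of four
regular points, which are approximately
\begin{equation} \label{eq:cycle}
(1.051,\,0.126)\mapsto(0.986,\,0.210)\mapsto(1.051,\,-0.126)
\mapsto(0.986,\,-0.210).
\end{equation}
For the two steps, formula~\eqref{eq:J} gives
\[
J\approx\begin{bmatrix}0.5474&-0.02856\\-14.54&0.7584\end{bmatrix},\qquad
J'\approx\begin{bmatrix}4.191&0.3041\\161.7&8.872\end{bmatrix},
\]
with a relative error below $10^{-3}$ in each entry. These enclosures
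imply $|\tr(J'J)|<0.1$, $|\det J|<0.003$ and $|\det J'|<13$. Hence
$|\tr(J'J)|+|\det(J'J)|<1$, and both eigenvalues of $J'J$ lie in the open
unit disk. Their squares are the multipliers of~\eqref{eq:cycle}, so the
cycle is attracting. It extends to all dimensions as follows.

\begin{theorem} \label{th:cycle}
There are an open interval $\mathcal I$ containing
$\mu_2/\mu_1=1.0532\ldots$ and a constant $\kappa$, both independent of
$n$ and $p$, with the following property. Let $1\le p<n$, and let $A$
satisfy~\eqref{eq:eig} and $\lambda_p/\lambda_{p+1}\in\mathcal I$. If
$p\ge2$, assume also that $\lambda_{p-1}\ge\kappa\lambda_p$. Then $\phi$
has a cycle of period four whose multipliers have modulus less than one,
and whose four column spaces are distinct and not invariant under $A$.
Consequently, for all $X_0$ in a nonempty open set, the iterates are well
defined and no subsequence of $\col(X_k)$ tends to an invariant subspace.
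\end{theorem}

\begin{proof}
Keep $\mu_1$ fixed and let $\mu_2$ vary. By the implicit function theorem,
the attracting cycle $w\mapsto w'\mapsto w$ persists for $\mu_2/\mu_1$ in
the closure of a small open interval $\mathcal I$. The products
$m_im_i'$ have square one, so by continuity $m_1m_1'=1$ and $m_2m_2'=-1$.
We take $\mathcal I$ so small that the four directions
in~\eqref{eq:cycle} remain distinct and that, along the cycle,
\begin{equation} \label{eq:bounds}
\mu_1<\beta'<\beta,\qquad \|x\|>1,\qquad \|x_+-x\|<1/2 .
\end{equation}

Scale $A$ so that $\lambda_{p+1}=\mu_1$ and $\lambda_p=\mu_2$, and let
$\calE$ be the corresponding invariant plane. Apply Lemma~\ref{le:split}
to $X=[x\ V]$, where $x\in\calE$ runs through the cycle and $V$ contains
the $p-1$ leading eigenvectors. The four column spaces are distinct, and
they are not invariant because $x$ is not an eigenvector. Only the
summands $\calT_v$ remain to be examined.

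\emph{Outer eigenvectors.} Here $\nu<\mu_1<\beta'<\beta$, so the Newton
operators are invertible. Since $m_1m_1'=1$, we have
$ss'=(\beta-\mu_1)(\beta'-\mu_1)$. Two steps therefore multiply $\calT_v$
by
\begin{equation} \label{eq:outer}
\frac{(\beta-\mu_1)(\beta'-\mu_1)}{(\beta-\nu)(\beta'-\nu)}\in(0,1).
\end{equation}

\emph{Inner eigenvectors.} Let $v$ be inner with eigenvalue $\nu$.
Consider any step $x\mapsto x_+$ of the cycle, and write $\beta=x^TAx$.
Only the two columns $[x\ v]$ are involved. The elements of $\calT_v$ are
$[\zeta v\ \ y]$ with $\zeta\in\rr$ and $y\in\calE$, and the vertical
direction is $[v\ \ {-x}]$. The class of $[\zeta v\ \ y]$ modulo vertical
vectors is thus represented by $y+\zeta x\in\calE$.

Perturb $[x\ v]$ by $[0\ \ y]$, and let $[\zeta v\ \ y_+]$ be the
first-order change of its image $[x_+\ v]$. Put $g=\|x\|^2$ and
$\theta=x^Ty/(2g)$. To first order, $B_{12}$ and $\Omega_{12}$ are
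\[
\eta=x^TAy,\qquad \omega=(\beta-\nu)\theta+\frac{1-g}{2g}\,\eta ,
\]
and~\eqref{eq:Y} becomes
\begin{align*}
(\nu-\beta)\zeta-\eta+\omega&=C_{21},\\
(A-\nu I)y_+-(\eta+\omega)x_+&=C_{12}\,x,\\
C_{12}+C_{21}&=2(\nu\zeta+x_+^TAy+x^TAy_+-2\eta),\\
x^Ty_+/g-2\theta&=\zeta+y^Tx_+-2\theta\,x^Tx_+ .
\end{align*}
For $y=0$, this is the homogeneous Newton equation on $\calT_v$. Divide
the first three equations by $\nu$, and take $\zeta$, $y_+$,
$c=C_{12}/\nu$ and $c'=C_{21}/\nu$ as unknowns. We obtain a square linear
system that is affine in $1/\nu$. At $1/\nu=0$, the first three equations
read
\[
c'=\zeta-\theta,\qquad y_+=\theta x_+-cx,\qquad c+c'=2\zeta .
\]
Hence $\zeta=c-\theta$. With $z=x_+-x$, the fourth equation gives
\[
2c=\theta\,x^Tz/g-y^T(I-xx^T/g)z .
\]
So the limiting system is nonsingular. The class of the image is
represented by $y_++\zeta x_+=cz$, and~\eqref{eq:bounds} yields
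\[
\|cz\|\le\Big(\frac1{4g}+\frac12\Big)\|z\|^2\|y\|\le\frac3{16}\|y\| .
\]
By continuity, and by compactness of the closure of $\mathcal I$, there
is a $\kappa$ such that the system is nonsingular and
$\|y_++\zeta x_+\|\le\frac12\|y\|$ at all four steps whenever
$\nu\ge\kappa\mu_2$. Thus the cycle is regular and all its multipliers
have modulus less than one.
\end{proof}

\section{Examples}
\label{sec:examples}

The simplest instance of Theorem~\ref{th:fixed} has $t=1$ and
$\alpha=7$:
\[
A=\diag(12,7,5),\qquad
X_*=\begin{bmatrix}0&0\\2/\sqrt7&0\\ \sqrt{3/5}&1/\sqrt5\end{bmatrix}.
\]
Each Newton step changes the sign of the second column and nothing else.
The five multipliers are $1$, $\pm3/4$, and the two roots of
$55z^2-32z+12$, which have modulus $\sqrt{12/55}$.

Condition~\eqref{eq:hyp} is met by common matrices. For
$A=\diag(n,\dots,2,1)$ and $2\le p<n$, the interval is $[7/5,p]$, which
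contains the eigenvalue $2$. Next, let the eigenvalues be independent and
uniform on $[0,1]$. Condition on $\lambda_{n-p}$ and scale it to $1$; the
$p$ smaller eigenvalues are then the order statistics of $p$ independent
uniform variables on $[0,1]$. If $\lambda_n=x\le5/12$,
then~\eqref{eq:hyp} fails exactly when the other $p-1$ lie in
$(x,7x/5)\cup(1-x,1)$, a set of length $7x/5$. If $x>5/12$, it always
fails. The probability that~\eqref{eq:hyp} fails is therefore
\[
p\int_0^{5/12}\Big(\frac{7x}5\Big)^{p-1}\mathrm{d}x
+\Big(\frac7{12}\Big)^p=\Big(\frac7{12}\Big)^{p-1}.
\]
For the sizes $n=6$ and $p=3$ tested in~\cite{AIDV},
Theorem~\ref{th:fixed} thus applies with probability $95/144$. The
convergence test used there identifies the limiting subspace but does not
check orthonormality, so it need not detect this failure.

Finally, an orthonormal initial point gives no protection against the
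cycle of Section~\ref{sec:cycle}.

\begin{proposition} \label{pr:orth}
Let $p\ge1$ and $n\ge p+2$. For a nonempty open set of matrices $A$, the
cycle of Theorem~\ref{th:cycle} attracts a nonempty relatively open
subset of $\{X:X^TX=I\}$.
\end{proposition}

\begin{proof}
Let $x$ be the first point of~\eqref{eq:cycle}, with its $w$ and $\beta$.
For $-1.45\le\sigma\le-1.4$, put
\[
b=\frac{2\sum_iw_i\mu_i-\sigma^2}{2(\sigma+\beta)}\in(0.13,\,0.35),\qquad
e(\sigma)=b\sigma^2-\sum_iw_i(\mu_i-b)^2 .
\]
Since $e(-1.45)>0.2$ and $e(-1.4)<-0.2$, we can choose $\sigma$ with
$e(\sigma)=0$. The vector $\tilde x=(A-bI)x/\sigma\in\calE$ then satisfies
$\tilde x^TA\tilde x=b$ and $\sigma=2(\tilde x^TAx-b)$. By~\eqref{eq:p1},
and by the criterion following~\eqref{eq:wm}, it is regular and is mapped
to $x$. Moreover, $\|\tilde x\|^2\le b/\mu_1<1$.

Adjoin to $\calE$ a unit eigenvector $v$ with eigenvalue $\varepsilon$,
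and consider the unit vector
$x_0=\tilde x+(1-\|\tilde x\|^2)^{1/2}v$. Equations~\eqref{eq:p1} also
make sense for $\varepsilon=0$. In that case the $v$-component does not
affect $\beta$ or $s$, and it decays by~\eqref{eq:outer}. The orbit of
$x_0$ is then regular and tends to the cycle, which is attracting.
Convergence of a regular orbit to a cycle with all multipliers inside the
unit disk persists under small changes of the map and of the initial
point. So we may fix a small $\varepsilon>0$.

Now apply Lemma~\ref{le:split} to this three-dimensional subspace. Choose
$n-p-2$ distinct outer eigenvalues in $(\varepsilon,\mu_1)$ that differ
from all the numbers $x_k^TAx_k$. Choose $p-1$ distinct inner eigenvalues
that are large. The limiting system in the proof of
Theorem~\ref{th:cycle} is nonsingular for every $x\ne0$ and in every
dimension, and the closure of the orbit $(x_k)$ is compact and avoids
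$0$. If the inner eigenvalues are large enough, the orthonormal matrix
$[x_0\ V]$ therefore has a regular orbit that tends to the attracting
cycle. This property is again open in $A$ and in the initial point.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For no pair $1\le p<n$ can the local convergence theorem of~\cite{AIDV}
be strengthened to convergence from almost every initial point for all
$A$ satisfying~\eqref{eq:eig}, or even for generic $A$. This remains true
if one disregards the orbits that approach rank deficiency and asks only
that the column spaces converge. We have not estimated the size of the
spurious basins. They have positive probability under a Gaussian initial
point, but that probability may be small, in line with the experiments
of~\cite{AIDV}.

The two failures have different causes. The spurious fixed points arise
because the update $X+Z$, with $Z\in\calH_X$, can reach $XQ$ for every
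reflection $Q$. They disappear if the update for $Z=XS+K$ is replaced by
$X\exp(S)+K$, which is equivalent to $X$ only when $Z=0$. We do not know
whether that variant has attracting cycles.

The cycle of Section~\ref{sec:cycle} is already present for $p=1$, where
the method is the classical Newton method for $F$. There, the omission of
the normalization is all that separates it from the almost everywhere
convergent Rayleigh quotient iteration. With $y=A^{1/2}x$, the vector
$-A^{1/2}F(x)$ is the gradient of $\frac14\|A-yy^T\|_F^2$. By affine
invariance, the undamped Newton method for symmetric rank-one
approximation therefore also has an attracting cycle whenever $A$
satisfies~\eqref{eq:eig} and $\lambda_1/\lambda_2\in\mathcal I$.

\end{document}
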